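# DOUBLING VERSUS NEWTON FOR A RANK STRUCTURED RICCATI EQUATION: LOWER BOUNDS ON THE COST OF A STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riccati equation $XCX-XE-AX+B=0$ whose $n\times n$ coefficients form a diagonal plus rank-$r$ matrix, $r\le n$. We ask how many multiplications and divisions are needed to compute the $k$-th iterate of a given method, exactly and for generic data. For doubling, whose known structured implementation costs $O(rn^2)$ operations per step, the cost per step lies between $2n$ and $6n$ for every $r$, apart from an overhead independent of $k$. When $2^k\ge n/r$, the exponent of $r$ in this overhead is $\omega-1$, where $\omega$ is the exponent of matrix multiplication. For Newton's iteration we prove that $\Omega(knr)$ multiplications and divisions are necessary, even if only the last iterate is required. Thus, as $k\to\infty$, every exact implementation of Newton's iteration costs $\Omega(r)$ times as much as the best implementation of doubling.

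**Key words.** Nonsymmetric algebraic Riccati equation, doubling algorithm, Newton's iteration, displacement rank, algebraic complexity, degree bound.

**AMS subject classifications.** 15A24, 65H10, 68Q17

## 1. Introduction.

Discretized models of particle transport lead to the nonsymmetric algebraic Riccati equation

$$XCX-XE-AX+B=0 \tag{1.1}$$

with coefficients of the form

$$A=\Delta-\widetilde e q^T,\quad B=\widetilde e e^T,\quad C=\widetilde q q^T,\quad E=D-\widetilde q e^T. \tag{1.2}$$

Here $\Delta=\operatorname{diag}(\delta_i)$ and $D=\operatorname{diag}(d_i)$ have order $n$, while $e,q,\widetilde e,\widetilde q$ are $n\times r$, with $1\le r\le n$. The classical transport model has $r=1$. We call the entries of these six matrices the *data*.

Bini, Meini and Poloni [2] proved that cyclic reduction (CR) and the structured doubling algorithm (SDA) of [8] have Cauchy-like iterates on this class. They deduced implementations with $O(rn^2)$ arithmetic operations (ops) per step. For the extension to rank $r$ of the fast Newton method of [1] they estimated $O(r^2n^2)$ ops per step, and they closed by asking whether SDA is faster than Newton's method on structured equations. A comparison of two upper bounds cannot decide this, since either may be improvable.

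Later work includes an $O(n^2)$ method for $r=1$ based on the secular equation [14], and algorithms for the Trummer-like matrices that occur in [2], see [15]. There are also low-rank versions of doubling, which either truncate the iterates [13] or use factors whose width doubles at each step [9]. In exact arithmetic, linear systems of displacement rank $r$ can be solved in about $nr^{\omega-1}$ ops [4, 11], where $\omega$ is the exponent of matrix multiplication. On the side of lower bounds, the classical degree argument for iterations [12] charges one multiplication per quadratically convergent step. We know of no earlier bound that separates the two methods.

In this paper we bound the cost of all exact implementations. Let $\mathcal S_k$ and $\mathcal N_k$ be the maps that take the data to the structured representation of the $k$-th doubling and Newton iterate. Let $L$ be the least number of nonscalar multiplications and divisions needed to compute a map. Fix any $\vartheta>\omega$, and let $\widetilde O$ hide powers of $\log n$. For all $k\ge1$ we prove

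$$2nk\ \le\ L(\mathcal S_k)\ \le\ 6nk+\widetilde O(nr^{\vartheta-1}), \tag{1.3}$$

$$\frac{knr}{4800}\ \le\ L(\mathcal N_k)\ \le\ k\,\widetilde O(nr^{\vartheta-1}). \tag{1.4}$$

We also prove $L(\mathcal N_k)\ge nr^{\omega-1}/4$, and the same bound for $L(\mathcal S_k)$ when $2^k\ge n/r$.

Hence the cost $O(krn^2)$ of [2] can be lowered to about $nk+nr^{\omega-1}$ and, for $2^k\ge n/r$, no further. The cost per step is smaller than the size of the generators, which is possible because the intermediate iterates are never formed.

Our main result is the lower bound in (1.4), which says that Newton's iteration has no such shortcut. For large $r$ and $k$, it answers the question of [2] in favor of doubling, by a factor $\Omega(r)$. The proof applies Strassen's degree bound [17] to a family of equations on which four Newton steps reproduce, in a limit, a map having $2^{\Omega(nr)}$ preimages per point. The upper bounds combine the commutation identity of [2] with tools from computer algebra [4, 5, 10].

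All the results concern exact iterates, with the whole of (1.2) as input. The lower bounds do not restrict other ways of approximating the solution. The upper bounds hold for generic data, and we do not claim that the algorithms are numerically stable.

Section 2 fixes the model and recalls the tools. Section 3 proves the lower bound for Newton's iteration, and Section 4 proves (1.3). Section 5 deals with the exponent of $r$, and Section 6 draws conclusions.

## 2. Preliminary tools.

### 2.1. Doubling iterations.

Let $\varphi$ be a fixed nonconstant Möbius transformation, and set

$$\mathcal H=\begin{bmatrix}E&-C\\ B&-A\end{bmatrix}=\begin{bmatrix}D&0\\0&-\Delta\end{bmatrix}-\begin{bmatrix}\widetilde q\\-\widetilde e\end{bmatrix}\begin{bmatrix}e^T&q^T\end{bmatrix},\qquad M=\varphi(\mathcal H)^{2^k}.$$

In terms of the $n\times n$ blocks of $M$, the $k$-th doubling iterate is

$$\Pi_k=\begin{bmatrix}E_k&G_k\\H_k&F_k\end{bmatrix}=\begin{bmatrix}M_{11}-M_{12}M_{22}^{-1}M_{21}&M_{12}M_{22}^{-1}\\-M_{22}^{-1}M_{21}&M_{22}^{-1}\end{bmatrix}, \tag{2.1}$$

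and $H_k$ is the approximation to $X$. The choice $\varphi(z)=(z-\gamma)/(z+\gamma)$ gives SDA [2, Section 4]. The choice $\varphi(z)=1-tz$ gives the approximations of CR applied to Ramaswami's reduction [3]. We treat $\gamma$ and $t$ as constants, since they can be normalized by scaling the data.

The displacement generators of the four blocks are read off from the output of

$$\mathcal S_k:\ \text{data}\ \mapsto\ \big(\Pi_k\operatorname{diag}(\widetilde q,\widetilde e),\ \operatorname{diag}(e,q)^T\Pi_k\big).$$

For instance, $\Delta H_k+H_kD=(\widetilde e+H_k\widetilde q)(e^T+q^TH_k)-F_k\widetilde e\,e^TE_k$.

### 2.2. Newton's iteration.

Under (1.2), equation (1.1) reads

$$\Delta X+XD=(\widetilde e+X\widetilde q)(e^T+q^TX). \tag{2.2}$$

Newton's iteration starts from $X_0=0$ and solves

$$(A-X_kC)X_{k+1}+X_{k+1}(E-CX_k)=B-X_kCX_k. \tag{2.3}$$

This equation involves $X_k$ only through the output of

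$$\mathcal N_k:\ \text{data}\ \mapsto\ (X_k\widetilde q,\ q^TX_k),$$

which is the information carried by the structured method of [1]. If $X$ is any solution of (1.1), the errors $Z_k=X-X_k$ satisfy

$$(A-X_kC)Z_{k+1}+Z_{k+1}(E-CX_k)=Z_kCZ_k. \tag{2.4}$$

### 2.3. The model and the degree bound.

For a rational map $g:\mathbb C^a\to\mathbb C^b$, let $L(g)$ be the least number of multiplications and divisions in a straight-line program for $g$. Linear combinations with constant complex coefficients are free [6, Chapter 4]. A lower bound on $L$ is therefore a lower bound on the number of ops.

Such a bound also covers an algorithm with finitely many branches, due for example to pivoting, that is correct only on a nonempty open set of real data. Indeed, one branch is then correct on a Zariski dense set, so it is a straight-line program for $g$. In particular, restricting the input to the positive M-matrix data of [2] does not affect our lower bounds.

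Given affine maps $\iota:\mathbb C^p\to\mathbb C^a$ and $\pi:\mathbb C^p\times\mathbb C^b\to\mathbb C^p$, consider the system

$$\pi\big(w,g(\iota(w))\big)=0. \tag{2.5}$$

A solution $w$ is *simple* if $g$ is regular at $\iota(w)$ and the Jacobian of the system at $w$ is nonsingular. Let $\nu(g)$ be the largest number of simple solutions, over all $p,\iota,\pi$.

THEOREM 2.1 (Strassen [17]). $L(g)\ge\log_2\nu(g)$.

Indeed, the closure of the graph of $g$ has degree at most $2^{L(g)}$, and by Bézout's inequality this degree bounds the number of isolated solutions of (2.5); see [6, Chapter 8]. We work with $\nu$ because it behaves well under limits.

LEMMA 2.2. *Let $h$ be a polynomial map, let $g_s$ be rational maps, and let $\iota_s,\pi_s$ be affine maps. Suppose that, on each compact set, $g_s$ is eventually regular at $\iota_s(w)$ and $\pi_s(w,g_s(\iota_s(w)))\to h(w)$ uniformly. Then eventually $\nu(g_s)\ge\nu(h)$.*

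*Proof.* Take a system (2.5) for $h$ with $\nu(h)$ simple solutions, and replace $h$ with its approximation. The result is a system of the form (2.5) for $g_s$. Its left-hand side is holomorphic and converges uniformly near each of the solutions, so its derivatives converge too. Each solution therefore persists and remains simple. □

### 2.4. Structured matrices.

Let $\mathcal C_\chi$ denote the companion matrix of a monic polynomial $\chi$, with ones on the subdiagonal. Let $\mathcal C_0$ denote the down-shift matrix, that is, the companion matrix of a power of $x$. We use the following case of [4, Theorem 1].

THEOREM 2.3. *Let $r\le N$. Let $R,S$ have order $O(N)$ and no common eigenvalue, each being a companion matrix or a diagonal matrix with distinct entries. Suppose that $RY-YS=UV^T$, where the generators $U,V$ are given and have $O(r)$ columns. Then $Y$ can be multiplied on either side by $O(r)$ vectors in $\widetilde O(Nr^{\vartheta-1})$ ops. The same holds for $Y^{-1}$, if it exists.*

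We call such a $Y$ *structured*. The inversion algorithm of [4] is of Las Vegas type. We run it over the field of rational functions of the data, where one successful choice of the random constants gives a straight-line program.

## 3. Complexity analysis of Newton's iteration and the main lower bound.

A *model map of order $\rho$* is a quadratic map $Q$ on $\mathbb C^{\rho\times\rho}$ defined by

$$\widehat A\,Q(Z)+Q(Z)\,\widehat E=Z\widehat CZ, \tag{3.1}$$

where $\widehat A$ and $-\widehat E$ have no common eigenvalue. This is the error recurrence (2.4) with frozen coefficients. We write $Q^k$ for its $k$-th iterate.

Counting the preimages of a point under $Q$ is not enough for our purpose. If $\widehat C$ is nonsingular they correspond to matrix square roots, and at most $2^\rho$ of them are isolated. We need growth by a factor $2^{\Omega(\rho^2)}$ per step, and we shall find it on a suitable affine subspace.

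### 3.1. Reduction to model maps.

LEMMA 3.1. *If $Q$ is a model map of order $\rho\le r$ and $b=\lfloor n/\rho\rfloor$, then $\nu(\mathcal N_k)\ge\nu(Q^k)^b$.*

*Proof.* By Lemma 2.2 we may perturb $\widehat A$ and $\widehat E$ so that they are diagonalizable. After a substitution $Z\mapsto S_1ZS_2$, which changes $\widehat C$ but not $\nu(Q^k)$, they are diagonal.

Split the indices into $b$ blocks of size $\rho$ and a last, possibly empty, block. For a large parameter $\lambda$, set

$$\begin{aligned}\Delta&=\operatorname{diag}\big(\widehat A+\lambda I,\ \dots,\ \widehat A+b\lambda I,\ I+(b+1)\lambda I\big),\\ D&=\operatorname{diag}\big(\widehat E-\lambda I,\ \dots,\ \widehat E-b\lambda I,\ -(b+1)\lambda I\big),\end{aligned}$$

and $\mathcal L(Z)=\Delta Z+ZD$. As $\lambda\to\infty$, the operator $\mathcal L^{-1}$ converges. Its limit annihilates the off-diagonal blocks, and inverts $Z\mapsto\widehat AZ+Z\widehat E$ on each of the first $b$ diagonal blocks.

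Let $W=(W_1,\dots,W_b)$ be variable matrices of order $\rho$. Define $q,\widetilde q,u$ as the block columns whose $p$-th blocks, for $p\le b$, are respectively

$$I,\qquad \widehat C,\qquad \widehat AW_p+W_p\widehat E,$$

padded with zeros to size $n\times r$. Put $S=\mathcal L^{-1}(uq^T)$, which is linear in $W$, and $Q_\lambda(Z)=\mathcal L^{-1}(Z\widetilde qq^TZ)$. As $\lambda\to\infty$ we have $S\to\operatorname{diag}(W_1,\dots,W_b,0)$, and hence

$$h_\lambda(W):=q^TQ_\lambda^k(S)\ \to\ \begin{bmatrix}Q^k(W_1)&\cdots&Q^k(W_b)&0\end{bmatrix}$$

uniformly on compact sets. The numbers of simple solutions of independent systems multiply. By Lemma 2.2 we can therefore fix $\lambda$ with $\nu(h_\lambda)\ge\nu(Q^k)^b$.

For a small $\tau\ne0$, complete the data with

$$\widetilde e=\tau u-\tau^2S\widetilde q,\qquad e^T=\tau q^T-\tau^2q^TS.$$

The data are affine in $W$, and $X=\tau^2S$ solves (2.2). We claim that, uniformly for $W$ in a compact set,

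$$\tau^2S-X_j=\tau^{2^{j+1}}\big(Q_\lambda^j(S)+O(\tau)\big),\qquad 0\le j\le k.$$

This holds for $j=0$. If it holds for $j$, then $X_j=O(\tau^2)$, so the operator on the left of (2.4) is $\mathcal L+O(\tau)$. It is invertible for small $\tau$, and (2.4) gives the claim for $j+1$.

In particular $\mathcal N_k$ is regular at these data, and

$$\tau^{-2^{k+1}}\big(\tau^2q^TS-q^TX_k\big)\to h_\lambda(W).$$

The left-hand side is affine in $W$ and in the output of $\mathcal N_k$. Lemma 2.2 completes the proof. □

### 3.2. Inserting linear steps.

Every step of a model map is quadratic. Nevertheless, four steps can imitate one quadratic step followed by three linear steps of our choice. A *four-stage map of order $h$* is a map on $\mathbb C^{h\times h}$ of the form

$$\Psi(Y)=\Lambda_3\Lambda_2\Lambda_1(Y\Gamma Y),\qquad \Lambda_t(Y)=P_tY+YR_t,$$

where $\Gamma,P_t,R_t$ are arbitrary constant matrices.

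LEMMA 3.2. *For each four-stage map $\Psi$ of order $h$ and each $k\ge1$, there is a model map $Q$ of order $5h$ such that $\nu(Q^k)\ge\nu(\Psi^{\lceil k/4\rceil})$.*

*Proof.* Put $P_0=I$ and $R_0=-I$, and read the subscripts of $P_t,R_t,\Lambda_t$ modulo 4. By Lemma 2.2 we may perturb $P_t,R_t$, for $t=1,2,3$, so that they are nonsingular. After multiplying $P_1$ by a scalar close to 1, we may also assume that $P_3P_2P_1P_0$ and $R_0R_1R_2R_3$ have no common eigenvalue.

*The construction.* Let $\bar U_0,\dots,\bar U_3$ be the $h\times4h$ block rows of $I_{4h}$, again indexed modulo 4, and let $\bar V_t=\bar U_t^T$. These matrices will serve as a clock. Define $\Sigma,\Sigma'$ of order $4h$, a block column $\mathbf P$ and a block row $\mathbf R$ by

$$\bar U_{t+1}\Sigma=P_t\bar U_t,\qquad \Sigma'\bar V_{t+1}=\bar V_tR_t,\qquad \bar U_t\mathbf P=P_t,\qquad \mathbf R\bar V_t=R_t. \tag{3.2}$$

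The matrices $\Sigma^4$ and $\Sigma'^4$ are block diagonal, with blocks similar to $P_3P_2P_1P_0$ and to $R_0R_1R_2R_3$, respectively. Thus $\Sigma$ and $\Sigma'$ are nonsingular, and $\Sigma'$ and $-\Sigma$ have no common eigenvalue. For small $\varepsilon\neq0$, the matrices

$$\widehat A=\begin{bmatrix}\varepsilon I&0\\0&\Sigma'\end{bmatrix},\qquad \widehat E=\begin{bmatrix}0&0\\0&\Sigma-\varepsilon I\end{bmatrix},\qquad \widehat C=\begin{bmatrix}\Gamma&\mathbf R\\ \mathbf P&0\end{bmatrix}$$

therefore define a model map $Q$. Write an orbit of $Q$ as $Z_t=\begin{bmatrix}Y_t&U_t\\V_t&J_t\end{bmatrix}$. Then (3.1) becomes

$$\begin{aligned}
\varepsilon Y_{t+1}&=Y_t\Gamma Y_t+U_t\mathbf PY_t+Y_t\mathbf RV_t,\\
U_{t+1}\Sigma&=U_t\mathbf PU_t+Y_t(\Gamma U_t+\mathbf RJ_t),\\
\Sigma'V_{t+1}&=V_t\mathbf RV_t+(V_t\Gamma+J_t\mathbf P)Y_t,\\
\Sigma'J_{t+1}+J_{t+1}(\Sigma-\varepsilon I)&=V_t\Gamma U_t+J_t\mathbf PU_t+V_t\mathbf RJ_t.
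\end{aligned} \tag{3.3}$$

*The scaling.* The block $Y_t$ disturbs the clock, and we choose its size so that this disturbance is harmless. Let $a=2^k$ and $\varepsilon=s^a$, with $s\to0$. Define

$$o_0=4a-1,\qquad o_{t+1}=\begin{cases}2o_t-a&\text{if }4\mid t,\\ o_t-a&\text{otherwise.}\end{cases}$$

If $t=4j-i$ with $0\le i\le3$, then $o_t=(4+i)a-2^j$. Put $\mu_t=\min_{t'<t}o_{t'}$, with $\mu_0=\infty$. The formula for $o_t$ shows that

$$o_t\ge1\ \text{ for }t\le k,\qquad \mu_t\ge o_t+1\ \text{ whenever }4\mid t. \tag{3.4}$$

For a variable matrix $y_0$, start from $Y_0=s^{o_0}y_0$, $U_0=\bar U_0$, $V_0=\bar V_0$, $J_0=0$. Let $y_{t+1}=y_t\Gamma y_t$ if $4\mid t$, and $y_{t+1}=\Lambda_t(y_t)$ otherwise, so that $y_{4j}=\Psi^j(y_0)$. We claim that for $t\le k$, uniformly for $y_0$ in a compact set,

$$Y_t=s^{o_t}\big(y_t+O(s)\big),\quad U_t=\bar U_t+O(s^{\mu_t}),\quad V_t=\bar V_t+O(s^{\mu_t}),\quad J_t=O(1). \tag{3.5}$$

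*The induction.* The claim holds for $t=0$, with zero errors. Assume it for some $t<k$. By (3.2),

$$\bar U_t\mathbf P\bar U_t=\bar U_{t+1}\Sigma,\qquad \bar V_t\mathbf R\bar V_t=\Sigma'\bar V_{t+1}.$$

Since $\mu_{t+1}=\min(\mu_t,o_t)$, the second and third equations of (3.3) give the estimates for $U_{t+1}$ and $V_{t+1}$. The fourth gives $J_{t+1}=O(1)$, because its operator is invertible at $\varepsilon=0$. The first gives

$$s^aY_{t+1}=Y_t\Gamma Y_t+P_tY_t+Y_tR_t+O(s^{o_t+\mu_t}).$$

If $4\nmid t$, the right-hand side is $s^{o_t}(\Lambda_t(y_t)+O(s))$, since $o_t,\mu_t\ge1$. If $4\mid t$, then $P_tY_t+Y_tR_t=0$ exactly, and by (3.4) the right-hand side is $s^{2o_t}(y_t\Gamma y_t+O(s))$. This proves (3.5).

Finally, $y_{4\lceil k/4\rceil}$ is obtained from $y_k$ by applying at most three of the linear maps $\Lambda_t$. The same maps, applied to $s^{-o_k}Y_k$, give $\Psi^{\lceil k/4\rceil}(y_0)+O(s)$. Since $Z_0$ is affine in $y_0$, Lemma 2.2 yields the result for small $s$. □

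### 3.3. A map with many preimages.

The weights in the next proof are those by which Strassen [19] degenerates a matrix product to independent scalar products. Here the products must also come out in a format that can be fed back as input. We arrange this by letting the indices wrap around.

LEMMA 3.3. *For all $m,\ell\ge1$ there is a four-stage map $\Psi$ of order $2m$ with $\nu(\Psi^\ell)\ge2^{\ell m^2/3}$.*

*Proof.* Index $m\times m$ matrices by $0,\dots,m-1$, and put $\bar\imath=m-1-i$. Consider the quadratic map

$$\Phi_x(w)_{ij}=\sum_{\kappa=0}^1\sum_{l=0}^{m-1}x^{(l+\kappa m-i-j)^2}\,w_{\bar\imath,\bar l}\;w_{l,j}.$$

As $x\to0$, exactly one term survives. With indices taken modulo $m$, the limit is

$$\Phi_0(w)_{ij}=w_{\alpha(i,j)}\,w_{\beta(i,j)},\qquad \alpha(i,j)=(-1-i,\,-1-i-j),\quad \beta(i,j)=(i+j,\,j).$$

Both $\alpha$ and $\beta$ are permutations of $(\mathbb Z/m)^2$, and $\alpha\beta^{-1}$ acts by

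$$(i,j)\mapsto(j-i-1,\,-i-1)\mapsto(-j-1,\,i-j)\mapsto(i,j).$$

It thus has $c\ge m^2/3$ cycles, each of length 1 or 3.

The map $\Phi_0$ is an endomorphism of the group $(\mathbb C^*)^{m^2}$. Since the cycles are odd, its kernel consists of the $2^c$ arrays that are constantly $1$ or constantly $-1$ on each cycle. An endomorphism of a torus with finite kernel is onto and has nonsingular Jacobian. Hence the all-ones array has $2^{c\ell}$ simple preimages under $\Phi_0^\ell$. By Lemma 2.2 we can fix $x\ne0$ with $\nu(\Phi_x^\ell)\ge2^{c\ell}$.

Now change variables to $W_{ij}=x^{-2ij}w_{ij}$, in both the domain and the range. The exponent of $x$ in the definition of $\Phi_x$ becomes

$$(l+\kappa m-i-j)^2-2ij+2\bar\imath\,\bar l+2lj.$$

The terms in $ij$, $il$ and $lj$ cancel. For each $\kappa$, the exponent is therefore a function of $i$, plus a function of $l$, plus a function of $j$. So in the new variables $\Phi_x$ has the form

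$$\Phi(W)=P'_0W\Gamma_0WR'_0+P'_1W\Gamma_1WR'_1,$$

where the $P'_\kappa$ and $\Gamma_\kappa$ are antidiagonal and the $R'_\kappa$ are diagonal. Take $\Gamma=\operatorname{diag}(\Gamma_0,\Gamma_1)$, $R_1=P_2=0$, and

$$P_1=\begin{bmatrix}P'_0&P'_1\\P'_0&P'_1\end{bmatrix},\qquad R_2=\begin{bmatrix}R'_0&R'_0\\R'_1&R'_1\end{bmatrix},\qquad P_3=R_3=\frac12\begin{bmatrix}I&0\\0&-I\end{bmatrix}.$$

For $Y=\operatorname{diag}(W,-W)$, all four blocks of $P_1(Y\Gamma Y)R_2$ equal $\Phi(W)$. Hence $\Psi(Y)=\operatorname{diag}(\Phi(W),-\Phi(W))$, and $\nu(\Psi^\ell)\ge\nu(\Phi^\ell)\ge2^{c\ell}$. □

### 3.4. The lower bound.

THEOREM 3.4. *For $1\le r\le n$ and $k\ge1$,*

$$L(\mathcal N_k)\ \ge\ \max\Big\{kn,\ \frac{knr}{4800}\Big\}.$$

*Proof.* The model map $Q(z)=z^2$ of order 1 has $\nu(Q^k)\ge2^k$. Lemma 3.1 and Theorem 2.1 give $L(\mathcal N_k)\ge kn$, which also settles the case $r<10$.

For $r\ge10$, let $m=\lfloor r/10\rfloor\ge r/20$. Lemmas 3.3 and 3.2 provide a model map of order $10m\le r$ with $\log_2\nu(Q^k)\ge km^2/12$. Therefore

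$$L(\mathcal N_k)\ \ge\ \Big\lfloor\frac n{10m}\Big\rfloor\frac{km^2}{12}\ \ge\ \frac{knm}{240}\ \ge\ \frac{knr}{4800}.\qquad\square$$

The same bound holds for algorithms that output the full matrix $X_k$, because $q$ is constant in the proof of Lemma 3.1.

## 4. Complexity analysis of doubling.

High powers of a dense matrix can be computed by passing to a companion form [7]. We show how to enter and leave this form while keeping the displacement structure.

### 4.1. Reduction to companion form.

Let $T=\Theta-ab^T$, where $\Theta=\operatorname{diag}(\theta_i)$ has order $N$ and $a,b$ are $N\times r$, with $r\le N$. Let $\chi$ be the characteristic polynomial of $T$, let $w=(1,\dots,1)^T$, and set $K=[w,Tw,\dots,T^{N-1}w]$. From $TK=K\mathcal C_\chi$ we obtain

$$\Theta K-K\mathcal C_\chi=a\,(b^TK). \tag{4.1}$$

We call $T$ *nondegenerate* if

- the $\theta_i$ are distinct and nonzero;
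- $\chi(\theta_i)\ne0$ for every $i$;
- the Hankel matrix $(w^TT^{i+j}w)_{0\le i,j<N}$ is nonsingular.

The last condition implies that $K$ is nonsingular.

LEMMA 4.1. *If $T$ is nondegenerate, then $\chi$ and the vectors $b^TT^jw$, $0\le j<2N$, can be computed in $\widetilde O(Nr^{\vartheta-1})$ ops. In particular, $K$ is then structured by (4.1).*

*Proof.* Any power $P$ of $T$ commutes with $T$. As in [2], this gives $\Theta P-P\Theta=a(b^TP)-(Pa)b^T$. The operator on the left is singular, so we multiply by the structured Vandermonde matrix $\mathcal V=[w,\Theta w,\dots,\Theta^{N-1}w]$:

$$\Theta(P\mathcal V)-(P\mathcal V)\mathcal C_0=a(b^TP\mathcal V)-(Pa)(b^T\mathcal V)+\begin{bmatrix}0&\cdots&0&P\Theta^Nw\end{bmatrix}.$$

Once $Pa$, $b^TP$ and $P\Theta^Nw$ are known, Theorem 2.3 lets us multiply $P=(P\mathcal V)\mathcal V^{-1}$ on either side by $O(r)$ vectors. This yields the same three quantities for $P^2$. Within the stated cost we can thus treat all the powers $T^{2^j}$ with $2^j<4N$.

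Let $r'\in[r,2r)$ and $s$ be powers of two with $2N\le sr'<4N$. Doubling the number of columns at each stage, as in [10], compute

$$W=[w,T^sw,\dots,T^{s(r'-1)}w].$$

Put $\hat a=[a,0]$ and $\hat b=[b,w]$. Since $T=\Theta-\hat a\hat b^T$,

$$\hat b^T(I-zT)^{-1}W=\big(I+z\,\hat b^T(I-z\Theta)^{-1}\hat a\big)^{-1}\,\hat b^T(I-z\Theta)^{-1}W. \tag{4.2}$$

We evaluate (4.2) modulo $z^s$. Let $\mathcal O$ have as columns the vectors $\Theta^j\hat b_i$, $j<s$, where $\hat b_i$ is the $i$-th column of $\hat b$ and the pairs $(i,j)$ are in lexicographic order. It has $O(N)$ columns, and $\Theta\mathcal O-\mathcal O\mathcal C_0$ has at most $r+1$ nonzero columns. So $\mathcal O$ is structured, and the product $\mathcal O^T[\hat a,W]$ provides both series on the right of (4.2).

One inversion and one product of truncated matrix series cost $\widetilde O(sr^\vartheta)=\widetilde O(Nr^{\vartheta-1})$ ops. The result contains $b^TT^jw$ and $w^TT^jw$ for all $j<sr'$. Finally, the coefficients of $\chi$ solve a nonsingular Hankel system in the numbers $w^TT^jw$, which takes $\widetilde O(N)$ ops. □

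The lemma applies, over the field of rational functions of the data, to

$$\varphi(\mathcal H),\qquad A-X_kC,\qquad -(E-CX_k). \tag{4.3}$$

Each of these is diagonal plus rank $r$. For the first, this follows from the Sherman–Morrison–Woodbury formula, at the cost of $O(nr^{\vartheta-1})$ ops.

To check nondegeneracy, multiply $e,q,\widetilde e,\widetilde q$ by $\tau$, so that $X_k=O(\tau^2)$. Each matrix in (4.3) then has the form $\Theta+\tau^2\Theta_1+O(\tau^4)$. The $\theta_i$ are distinct and nonzero, and the diagonal entries of $\Theta_1$ are nonzero multiples of those of $\widetilde eq^T$ or $\widetilde qe^T$. First-order perturbation of the eigenvalues shows that $\chi(\theta_i)$ is not identically zero. At $\tau=0$ the Hankel matrix equals $\mathcal V^T\mathcal V$, which is nonsingular.

### 4.2. Powering.

The next lemma counts the multiplications in the algorithm of Bostan and Mori [5].

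LEMMA 4.2. *If $\chi$ is monic of degree $2n$, then $x^{2^k}\bmod\chi$ can be computed with $6nk+O(n)$ nonscalar multiplications. It can also be computed in $O(kn\log 2n)$ ops.*

*Proof.* Let $p_0(z)=z^{2n}\chi(1/z)$ and $p_{j+1}(z^2)=p_j(z)p_j(-z)$. Each $p_j$ has constant term 1 and degree at most $2n$. Thus $p_{j+1}$ is obtained by evaluation and interpolation with $2n$ multiplications.

Write $p_j=\sum_ip_{j,i}z^i$ and $1/p_j=\sum_mc^{(j)}_mz^m$, with $c^{(j)}_m=0$ for $m<0$. From $1/p_j(z)=p_j(-z)/p_{j+1}(z^2)$ we get

$$c^{(j)}_{2m}=\sum_{i=0}^np_{j,2i}\,c^{(j+1)}_{m-i},\qquad c^{(j)}_{2m+1}=-\sum_{i=0}^{n-1}p_{j,2i+1}\,c^{(j+1)}_{m-i}.$$

At level $j$, consider the window $2^{k-j}-2n\le m<2^{k-j}$. At level $k$ it contains $(0,\dots,0,1)$. The two formulas compute the window at level $j$ from the one at level $j+1$. Each is the transpose of a product of polynomials with $n$ and at most $n+1$ coefficients, so it takes at most $2n$ multiplications. The total is $6nk$.

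The window at level 0 consists of the coefficients of $x^{-1},\dots,x^{-2n}$ in the expansion of $x^{2^k-1}/\chi(x)$ at infinity. One polynomial product recovers $x^{2^k-1}\bmod\chi$ from them, and it remains to multiply by $x$ and reduce. Performing the same products by FFT gives the second bound. □

### 4.3. The algorithm.

THEOREM 4.3. *For $1\le r\le n$ and $k\ge1$,*

$$2nk\ \le\ L(\mathcal S_k)\ \le\ 6nk+\widetilde O(nr^{\vartheta-1}),$$

*where the last term does not depend on $k$. For generic data, $\mathcal S_k$ can also be computed in $O(kn\log 2n)+\widetilde O(nr^{\vartheta-1})$ ops.*

*Proof.* Apply Lemma 4.1 to $T=\varphi(\mathcal H)=\Theta-ab^T$, and compute $g=x^{2^k}\bmod\chi$ by Lemma 4.2. The matrix $K'=MK=g(T)K$ satisfies $TK'=K'\mathcal C_\chi$, so that

$$\Theta K'-K'\mathcal C_\chi=a\,(b^TK').$$

The columns of $b^TK'$ are $\sum_ig_i\,b^TT^{i+j}w$, for $0\le j<2n$. They are obtained from $r$ Hankel matrix–vector products.

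Split $K$ and $K'$ into upper and lower halves. From $K'=MK$ and (2.1),

$$\Pi_k=\begin{bmatrix}K'_1\\K_2\end{bmatrix}\begin{bmatrix}K_1\\K'_2\end{bmatrix}^{-1}. \tag{4.4}$$

The inverse exists because $K$ and $M_{22}$ are nonsingular. Since $\Theta$ is diagonal, both block matrices in (4.4) have generators of length $2r$ for the pair $(\Theta,\mathcal C_\chi)$. By Theorem 2.3 we can multiply $\Pi_k$ on either side by $2r$ vectors. This proves the upper bounds.

For the lower bound, take $e=q=0$, let all entries of $\widetilde e$ and $\widetilde q$ be 1, and put $f(z)=\varphi(z)^{2^k}$. The output then contains the $2n$ numbers $f(d_i)$ and $1/f(-\delta_i)$. Equating them to generic constants gives $2^{2nk}$ simple solutions, and Theorem 2.1 applies. □

```
function S = doubling(data, k)
  write phi(H) = Theta - a*b'
  compute chi and b'*T^j*w for j < 4n        (Lemma 4.1)
  compute g = x^(2^k) mod chi                (Lemma 4.2)
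  form the generators of K and g(T)*K
  return the products defining S_k           (formula (4.4))
end function
```

Algorithm 1: The $k$-th doubling iterate. Only the computation of $g$ has a cost that depends on $k$.

Theorems 3.4 and 4.3 give the separation.

COROLLARY 4.4. *For $1\le r\le n$,*

$$\liminf_{k\to\infty}\frac{L(\mathcal N_k)}{L(\mathcal S_k)}\ \ge\ \frac r{28800}.$$

*For a suitable constant $c$, the ratio is $\Omega(r)$ as soon as $k\ge r^{\vartheta-1}\log^c(2n)$.*

## 5. The exponent of the rank.

We first show that a single Newton step costs no more than the overhead of doubling. This improves the estimate $O(r^2n^2)$ of [2].

THEOREM 5.1. *For $1\le r\le n$ and generic data, $\mathcal N_k$ can be computed in $k\,\widetilde O(nr^{\vartheta-1})$ ops.*

*Proof.* Suppose that $X_j\widetilde q$ and $q^TX_j$ are known. Apply Lemma 4.1 to $A-X_jC$ and to $-(E-CX_j)$, obtaining $\chi_A,K_A$ and $\chi_E,K_E$. The two polynomials are coprime, as is seen by setting $e,q,\widetilde e,\widetilde q$ to zero. By (2.3), the matrix $Y=K_A^{-1}X_{j+1}K_E$ satisfies

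$$\mathcal C_{\chi_A}Y-Y\mathcal C_{\chi_E}=K_A^{-1}\big(\widetilde ee^T-(X_j\widetilde q)(q^TX_j)\big)K_E.$$

Theorem 2.3 provides generators of length $2r$ for the right-hand side. Hence $Y$ is structured, and $X_{j+1}=K_AYK_E^{-1}$ can be multiplied by $\widetilde q$ and by $q^T$ in $\widetilde O(nr^{\vartheta-1})$ ops. □

For neither method can the exponent of $r$ be lowered below $\omega-1$.

THEOREM 5.2. *Let $1\le r\le n$ and $k\ge1$. Then $L(\mathcal N_k)\ge nr^{\omega-1}/4$. If $2^k\ge n/r$, then also $L(\mathcal S_k)\ge nr^{\omega-1}/4$.*

*Proof.* We use two classical facts.

The first concerns a point where an optimal program for a rational map $g$ does not divide by zero. There, the quadratic Taylor terms of $g$ are linear combinations of $L(g)$ products of linear forms [18]. Such points are dense. So the second derivative of $g$ at any regular point is a bilinear map of border rank at most $2L(g)$, and the same is true of restrictions and limits of these bilinear maps.

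The second is that $b$ independent products of $r\times r$ matrices have border rank at least $br^\omega$. This follows from Schönhage's asymptotic sum inequality [16]; see [6, Chapters 15 and 20].

It thus suffices to exhibit $b=\lfloor n/r\rfloor\ge n/(2r)$ independent products. Split the indices into $b$ blocks of size $r$ and a remainder. On the remainder, set $e,q,\widetilde e$ to zero and give $d_i,\delta_i$ the values of block $b$. Take $\widetilde q=0$, let the $b$ blocks of $q$ be identities, and expand at $e=\widetilde e=0$. With $f(z)=\varphi(z)^{2^k}$, equations (2.3) and (2.1) give, up to terms of order three,

$$(X_k)_{ij}=\frac{(\widetilde ee^T)_{ij}}{\delta_i+d_j},\qquad (H_k)_{ij}=-\frac{f[-\delta_i,d_j]}{f(-\delta_i)}\,(\widetilde ee^T)_{ij},$$

where $f[\cdot,\cdot]$ denotes the divided difference.

For Newton's iteration, put $\delta_i=1+p\lambda$ and $d_i=-p\lambda$ on the $p$-th block, and let $\lambda\to\infty$. For doubling, choose $b\le2^k$ distinct simple roots $x_p$ of $f(x)=c$, with $c\neq0$ generic, and put $d_i=-\delta_i=x_p$ on the $p$-th block.

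In both cases the coefficient of $(\widetilde ee^T)_{ij}$ becomes zero between different blocks, and a nonzero constant within each block. Hence the quadratic part of $q^TX_k$, or of $q^TH_k$, yields the $b$ products $\widetilde e_pe_p^T$ of corresponding blocks of $\widetilde e$ and $e$. □

## 6. Conclusions.

For diagonal plus rank-$r$ Riccati equations, the first Newton step and the first $O(\log n)$ doubling steps both have cost about $nr^{\omega-1}$. The two methods differ in how their steps compose. A further doubling step costs between $2n$ and $6n$ multiplications on average, whatever the rank, while Newton's iteration costs $\Omega(nr)$ per step. An advantage of order $r$ for doubling, suggested in [2] by two particular algorithms, therefore holds against every exact implementation of Newton's iteration once $k$ is large.

The constant in Theorem 3.4 has not been optimized, and it says nothing about the ranks $10$–$15$ discussed in [2]. The average cost of a Newton step is located between $nr$ and about $nr^{\omega-1}$, and these exponents agree only if $\omega=2$. It also remains open whether the bound of Theorem 4.3 can be approached by a numerically stable algorithm.
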